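# Modified Multiplicative Update for NMF with Negative Exponents and the Critical Size at Which Its Limits Blow Up

Claude

*Autonomous unpublished manuscript*

***Abstract*—The modified multiplicative update for nonnegative matrix factorization (NMF) keeps all variables at or above a constant $\epsilon>0$. We ask whether the product of the factors at its limit points stays bounded as $\epsilon\to0$. We consider the separable objective functions of Takahashi and Seki with positive weights and two negative exponents $-\nu<-\mu<0$, which include the $\beta$-divergence with $\beta=-\mu$. For each fixed rank $r\ge4$ and $0<\mu\le1$, we prove that the smallest matrix size at which boundedness can fail has order $\mu^{-(r-1)/(r-2)}$. Below this size, the products at all stationary points are bounded independently of $\epsilon\in(0,1]$. At a size of this order, we construct a positive matrix and an open set of initial solutions for which every limit product has order $\epsilon^{-2}$, the largest order possible.**

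## I. Introduction

Given $X\in\mathbb R_+^{m\times n}$ and a rank $r$, nonnegative matrix factorization (NMF) [1] seeks $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$ whose product is close to $X$. For an error function $D$, the problem is

$$\text{minimize } D(W,H)\quad\text{subject to } W\ge0,\ H\ge0. \tag{1}$$

Multiplicative updates are available for many error functions [2], [3]. To keep them well defined, one often raises every entry below some $\epsilon>0$ to $\epsilon$ [4]. The problem being solved is then

$$\text{minimize } D(W,H)\quad\text{subject to } W\ge\epsilon,\ H\ge\epsilon. \tag{2}$$

Katayama et al. [5] proved the boundedness of many such modified updates. Takahashi and Seki [6] proved global convergence to stationary points of (2) for a class of two-term objective functions, and Takahashi et al. [7] later gave a general sufficient condition. The compact sets in these proofs grow as $\epsilon\to0$. This would be harmless if the growth came only from rescaling $W$ against $H$, because the approximation $WH$ would be unaffected.

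When the sublevel sets of the error function are bounded in $WH$, descent gives a bound on $WH$ that is free of $\epsilon$. Bounded sublevel sets also underlie the existence theorem of Lim and Comon [8], and Zhao and Tan [9] secure them by adding a penalty. The theorem of [6], however, also covers functions with two negative exponents, whose sublevel sets need not be bounded.

This paper determines, up to a constant factor for each rank $r\ge4$, the matrix size up to which that theorem can be supplemented by an $\epsilon$-free bound for these functions, in the separable case with positive weights. The closest earlier example known to us is due to Gillis and Glineur [10, Example 2], where a missing entry of a weighted least-squares problem tends to infinity. We use their idea of letting entries of little weight escape. Here, however, no entry is missing, and the objective function pulls every escaping entry back. The size of the matrix decides whether this pull can be overcome.

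## II. Main Result

Let $0<\mu<\nu$, let all $b_{1ij}$ and $b_{2ij}$ be positive, and write $Y=WH$. We consider

$$D(W,H)=\sum_{ij}\left(\frac{b_{2ij}}{\nu}Y_{ij}^{-\nu}-\frac{b_{1ij}}{\mu}Y_{ij}^{-\mu}\right), \tag{3}$$

with the value $+\infty$ if $Y$ has a zero entry. This is the case $c_1=-\mu$, $c_2=-\nu$, $d_1=d_2=1$ of [6]. The modified update alternates

$$W_{ik}\leftarrow\max\left(\epsilon,\ W_{ik}\left[\frac{\sum_jb_{2ij}Y_{ij}^{-\nu-1}H_{kj}}{\sum_jb_{1ij}Y_{ij}^{-\mu-1}H_{kj}}\right]^{\frac1{1+\nu}}\right) \tag{4}$$

with the corresponding rule for $H$.

Let $\mathcal F_\epsilon$ be the feasible region of (2), and put

$$G_{ij}=b_{1ij}Y_{ij}^{-\mu-1}-b_{2ij}Y_{ij}^{-\nu-1},\qquad \Lambda=GH^T,\qquad \Gamma=W^TG.$$

Thus $\Lambda=\nabla_WD$ and $\Gamma=\nabla_HD$. The set $\mathcal S_\epsilon$ of stationary points consists of the points of $\mathcal F_\epsilon$ satisfying

$$\Lambda\ge0,\quad\Gamma\ge0,\quad (W_{ik}-\epsilon)\Lambda_{ik}=0,\quad (H_{kj}-\epsilon)\Gamma_{kj}=0. \tag{5}$$

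We use the following result [6, Theorem 2 and Section V] (see also [7]): *from every initial solution in $\mathcal F_\epsilon$, the update does not increase $D$, the sequence has a limit point, and all its limit points belong to $\mathcal S_\epsilon$.* Conversely, every point of $\mathcal S_\epsilon$ is fixed by the update.

Throughout, $\|\cdot\|$ is the largest absolute value of an entry.

*Theorem 1:* Suppose that $r\ge2$ and

$$\mu\,(r-1)\left\lceil\min(m,n)^{1/(r-1)}\right\rceil^{r-2}<1. \tag{6}$$

Then there is a constant $C$, depending only on $D$ and $r$, such that $\|WH\|\le C$ for all $\epsilon\in(0,1]$ and all $(W,H)\in\mathcal S_\epsilon$. Moreover, (1) has an optimal solution.

Theorem 1 is proved in Section IV. The next theorem shows that, for $r\ge4$, condition (6) can be relaxed by at most a factor depending on $r$.

*Theorem 2:* For each $r\ge4$ there is a constant $C_r$ with the following property. For all $0<\mu<\nu$ there is a positive $n\times n$ matrix $X$ with

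$$n\le C_r\max\left(1,\mu^{-(r-1)/(r-2)}\right)$$

such that the following hold for $b_{1ij}=1$ and $b_{2ij}=X_{ij}^{\nu-\mu}$.

1) The infimum $D^*$ of (1) is finite and is not attained.
2) There are constants $\tau,c,C>0$ such that, for every $\epsilon\in(0,1]$ and every initial solution in $\mathcal F_\epsilon$ with $D<D^*+\tau$, every limit point satisfies

$$c\,\epsilon^{-2}\le\|WH\|\le C\epsilon^{-2}.$$

The matrix is constructed in Section III, and Theorem 2 is proved in Section V. The positive pairs with $D<D^*+\tau$ form a nonempty open set that does not depend on $\epsilon$. The upper bound $C\epsilon^{-2}$ holds for every function (3) by Lemma 2, so the example has the worst possible growth.

Let $n_r(\mu,\nu)$ be the least value of $\min(m,n)$ for which some function (3) has unbounded products on $\bigcup_{0<\epsilon\le1}\mathcal S_\epsilon$. Since $\lceil x\rceil\le2x$ for $x\ge1$, the two theorems give the following.

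*Corollary 1:* For $r\ge4$, $0<\mu\le1$ and $\nu>\mu$,

$$\left(2^{r-2}(r-1)\mu\right)^{-\frac{r-1}{r-2}}\le n_r(\mu,\nu)\le C_r\,\mu^{-\frac{r-1}{r-2}}.$$

The same bounds hold for the least size at which (1) can lack an optimal solution.

Two error functions in [6, Table I] illustrate these results. For $\nu=\mu+1$, the function in Theorem 2 is, up to an additive constant, the $\beta$-divergence with $\beta=-\mu$ in the convention of [3] (the parameter of [6] is $-\mu-1$). Corollary 1 therefore holds within this family as well. In rank four, for example, the critical size has order $|\beta|^{-3/2}$.

The Itakura–Saito row of that table has $b_{1ij}=X_{ij}^\mu$, $b_{2ij}=X_{ij}$, $\nu=1$ and an unspecified small $\mu$. For positive $X$, condition (6) gives an explicit range of $\mu$ in which the limit products stay bounded. Theorem 2 makes no claim about these particular weights.

## III. Construction of Data Matrix

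Let $d=r-1\ge3$, and let $q\ge2$ be the least integer with $\mu q^{d-1}>4$. Points are ordered componentwise, and $\sigma(p)$ is the sum of the coordinates of $p$. A set is called *connected* if the graph joining its comparable points is connected.

We first construct a point set in which every failure of the order is at least $L$ times the spacing of the coordinate values.

*Lemma 1:* There are integers $N\ge1$ and $L\ge q^{d-1}/2$ and a set $P\subset[-N,N]^d$ of $O(q^d)$ points, with the constant depending only on $d$, that have the following properties.

- **P1)** Each coordinate takes exactly the multiples of $1/(2L)$ in $[-N,N]$. Any two consecutive values are taken at some points $p\le p'$.
- **P2)** Each set $\{p\in P:p_k=z\}$ is connected, and so is each set $\{p\in P:p_l=N,\ p_k=-N\}$ with $l\ne k$.
- **P3)** Any two points are joined by a sequence in $P$ whose successive points differ in exactly one coordinate.
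- **P4)** If $p,p'\in P$ and $p\not\le p'$, then $p_k-p'_k\ge1/2$ for some $k$.
- **P5)** If $p\in P$ and $p_k>-N$, there is $p'\ge p$ in $P$ with $p'_k=p_k$ such that, for each $l\ne k$, some $p''\le p'$ in $P$ has $p''_l=p'_l$ and $p''_k<p'_k$. The same is true of $-P$.

*Proof:* **Step 1: a long walk.** Put $h=d-1\ge2$ and $R=2hq$. The grid graph on $\{0,\dots,2q-2\}^{h-1}$ has an induced path that starts at the origin and has at least $q^{h-1}$ vertices. In dimension one, take the whole segment. To add a dimension, place copies of the path at heights $0,2,\dots,2q-2$ and join them by single vertices at alternating ends.

Consider the points $g\in\mathbb Z^h$ with $\sigma(g)\in\{0,1\}$ whose first $h-1$ coordinates lie on this path. They form a connected set in which distinct comparable points differ by a unit vector. Take a shortest path in this set from $0$ to a point over the other end of the grid path. It is induced, it has at least $q^{h-1}$ vertices, and its steps go alternately up and down.

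Starting from $g_0=0$, traverse the translates of this path by $2e_h,4e_h,\dots,2qe_h$, alternately forward and backward. Finish at $g_M=(R,\dots,R)$. Let $L$ be the number of upward steps. Then

$$L\ge q\,(q^{h-1}-2)/2+q+1\ge q^h/2.$$

We have $\|g_t\|<R$ for $t<M$, $\sigma(g_t)\ge2$ for $t\ge1$, and $M\le(2R+1)^h$. Successive points are comparable. Later translates have larger sums, so

$$t>s\ \text{ and }\ g_t\le g_s\quad\Longrightarrow\quad t=s+1. \tag{7}$$

Extend the walk by

$$g_{2M+1-t}=(2R,-2R-1,0,\dots,0)-g_t\qquad(0\le t\le M).$$

The step from $g_M$ to $g_{M+1}$ goes down. The second half has $L$ upward steps and satisfies (7). The first coordinate is less than $R$ before $g_M$, equal to $R$ at $g_M$ and $g_{M+1}$, and greater than $R$ afterwards. Hence (7) holds for the whole walk.

Let $\theta_t$ be the number of upward steps from $g_0$ to $g_t$, divided by $2L$. Then $\theta_M=\theta_{M+1}=1/2$, and $0<\theta_t<1$ for $1\le t\le2M$. By (7),

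$$\theta_t>\theta_s\quad\Longrightarrow\quad g_t\not\le g_s. \tag{8}$$

**Step 2: separated base points.** Put $\rho=3R+1$, $\Delta=d(2\rho+1)$, $S=12\Delta$ and $N=10S$. For $1\le k\le d$ and each integer $z\in[-N,N)$, choose an integer point $v^{k,z}$ with sum zero and $k$-th coordinate $z$, whose other coordinates are roundings of $-z/(d-1)$. Define

$$w^{k,z}=v^{k,z}+\left(3S\,\mathbf 1_{|z|<S}+2\Delta\,\mathbf 1_{z\text{ odd}}\right)(e_{k+1}-e_{k+2}),$$

with indices modulo $d$. We claim that

$$\|w^{k,z}-w^{k',z'}\|\ge\Delta\quad\text{if }k\ne k',\text{ or if }k=k'\text{ and }|z-z'|=1. \tag{9}$$

In the second case, the $(k+1)$-th coordinates differ by at least $2\Delta-2\ge\Delta$. For $k\ne k'$, first omit the parity terms and assume $|z|\ge|z'|$.

1) If $|z'|\ge S$, the $k$-th coordinates differ by at least $S/2-1$.
2) If $|z|<S$, both points $v$ have norm less than $S$, while their shifts are at least $3S$ apart. The distance is at least $S$.
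3) Otherwise, three coordinates of the second point are pairwise at least $S$ apart. Two of the same three coordinates of the first point differ by at most one. The distance is at least $(S-1)/2$.

All these bounds are at least $5\Delta$. The parity terms reduce them by at most $4\Delta$, which proves (9).

**Step 3: the set.** The *slab* is the set of integer points of $[-N,N]^d$ with $|\sigma|\le1$. Let $\iota_k:\mathbb Z^h\to\mathbb Z^d$ insert a zero in position $k$. For each $(k,z)$ consider

$$p^{(t)}=w^{k,z}+\theta_te_k+\iota_k(g_t),\qquad0\le t\le2M+1.$$

For $1\le t\le M$ we call $p=p^{(t)}$ an *upper point* and $\lceil p\rceil$ its *shadow*. It satisfies $\sigma(\lfloor p\rfloor)\ge2$. For $M<t\le2M$ we call $p$ a *lower point* and $\lfloor p\rfloor$ its shadow. It satisfies $\sigma(\lceil p\rceil)\le-2$. The upper and lower points and their shadows form the *ramp* $(k,z)$.

All the points $p^{(t)}$ and their shadows are within $\rho$ of $w^{k,z}$. They satisfy $z\le p_k\le z+1$, $|\sigma(p)|\le S$, and $|p_l|\le6S$ for $l\ne k$. The two ends $p^{(0)}$ and $p^{(2M+1)}$ have sum zero and lie in the slab.

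Let $P$ be the union of the slab and all ramps. It has $O(N^{d-1}+NM)=O(q^d)$ points.

**Step 4: verification.** We use two facts about the slab.

- (a) Any two slab points are joined in the slab by unit steps that leave their common coordinates unchanged. If their sums differ, take a step towards the target that brings the sums closer. If the sums agree, both an upward and a downward step towards the target exist, and one of them stays in the slab.
- (b) Every integer point of $[-N,N]^d$ with $\sigma\ge-1$ lies above a slab point that agrees with it in any one prescribed coordinate. If $\sigma\ge0$, that point can be given sum zero. It is found by lowering the other coordinates one unit at a time. The statement with all signs reversed also holds.

P1 follows from the upward steps of the ramps.

For P2, a level set with noninteger $z$ consists of successive points of one ramp. For integer $z$, (b) joins each ramp point of the level set to a slab point of that set, and (a) applies. The set with $p_l=N$ and $p_k=-N$ lies in the slab, so (a) applies again.

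For P3, pass from an upper or lower point to its shadow. Then reach the slab by subtracting the sum of the shadow from a coordinate other than the ramp direction, and use (a).

For P4, suppose that $\max_l(p_l-p'_l)=p_k-p'_k\in(0,1/2)$. Suppose first that $p_k$ is not an integer, so that $p=p^{(t)}$ in a ramp $(k,z)$. Then $p'$ cannot lie in another ramp $(k',z')$. Indeed, if (9) applies, the zero sums of the base points give $\max_l(p_l-p'_l)\ge\Delta/d-2\rho=1$. If it does not, then $k'=k$ and $|p_k-p'_k|>1$.

Thus $p'$ lies in the slab or in the same ramp. Integrality gives $p_l\le p'_l$ for $l\ne k$, and we have $z\le p'_k<p_k$. The case $p'_k>z$ contradicts (8). If $p'_k=z$, then $\theta_t<1/2$, so $p$ is upper and $\sigma(p')\ge\sigma(\lfloor p\rfloor)\ge2$. But $p'$ is a slab point or the shadow of a lower point, so $\sigma(p')\le1$, a contradiction. The case of noninteger $p'_k$ is symmetric, with upper and lower points exchanged.

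For P5, there are three cases.

1) If $p$ is an integer point with $\sigma(p)\ge0$, take $p'=p$ and apply (b) to $p-e_k$.
2) If $p$ is any other point with integer $p_k$, it lies below a point $p'$ of the first kind with $p'_k=p_k$. Take the shadow if $p$ is upper, and otherwise apply the reversed form of (b) to $\lceil p\rceil$.
3) If $p_k$ is not an integer, take $p'=p$. For $p''$, use the shadow if $p$ is lower, and apply (b) to $\lfloor p\rfloor$ if $p$ is upper.

The same argument applies to $-P$. ∎

We now append to every point of $P$ an $r$-th coordinate equal to zero. The rows and columns of $X$ are indexed by $P\times\{1,\dots,r\}$, so $n=r|P|$ satisfies the bound of Theorem 2. Note also that $\mu L>2$.

Let $U=I_r+\eta\mathbf 1\mathbf 1^T$. Let $E_{pp'}$ be the diagonal matrix whose $k$-th diagonal entry is $1$ if $p_k=p'_k$ and $0$ otherwise. The $r\times r$ blocks of $X$ are

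$$X_{pp'}=\begin{cases}UE_{pp'}U,&p\le p',\\ K\mathbf 1\mathbf 1^T,&p\not\le p'.\end{cases} \tag{10}$$

The last diagonal entry of $E_{pp'}$ is $1$, so $X$ is positive. In Section V we choose first a small $\eta>0$ and then a large $K$.

## IV. Proof of Theorem 1

Choose $\bar y\ge r$ so that $G_{ij}\ge\frac12b_{1ij}Y_{ij}^{-\mu-1}$ whenever $Y_{ij}>\bar y$. The first lemma does not assume (6).

*Lemma 2:* There is $\underline y>0$ such that, for all $\epsilon\in(0,1]$ and $(W,H)\in\mathcal S_\epsilon$,

$$\underline y\le Y_{ij}\le r\bar y^2\epsilon^{-2}.$$

Moreover, every column of $Y$ has an entry at most $\bar y$.

*Proof:* By (5), $\sum_jG_{ij}Y_{ij}=\sum_kW_{ik}\Lambda_{ik}\ge0$. Each $G_{ij}Y_{ij}$ is bounded above as a function of $Y_{ij}$ and tends to $-\infty$ as $Y_{ij}\to0$. This gives $\underline y$.

If $W_{ik}>\epsilon$, then $\Lambda_{ik}=0$. Hence $Y_{ij}\le\bar y$ for some $j$, and $W_{ik}\le\bar y/\epsilon$. The same argument applies to $H$, which gives the upper bound.

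If all entries of column $j$ exceed $\bar y$, then (5) forces $H_{kj}=\epsilon$ for all $k$. This column is then entrywise the smallest column of $Y$, so $G>0$. Hence all entries of $W$ equal $\epsilon$, and $Y_{ij}=r\epsilon^2\le\bar y$, a contradiction. ∎

Since (5) is symmetric under transposition, we may assume $m\le n$. In this section only, put

$$q=\lceil m^{1/(r-1)}\rceil,\qquad \ell=(r-1)q^{r-2}.$$

Condition (6) says that $\mu\ell<1$.

Suppose that a sequence of stationary points, with possibly varying $\epsilon\in(0,1]$, has $\|Y\|\to\infty$. We omit the sequence index and pass to subsequences freely. Put

$$x_{ik}=\ln W_{ik},\qquad y_{jk}=-\ln H_{kj}.$$

We may assume that all $Y_{ij}$, and all differences of these logarithms, converge in $[-\infty,\infty]$. Write $u\prec v$ if $v-u\to+\infty$. Let $I$ be the set of positions with $Y_{ij}\to\infty$, and let $F$ be its complement. Then

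$$x_{ik}\le y_{jk}+O(1)\quad\text{for all }(i,j)\in F\text{ and all }k. \tag{11}$$

We may also assume that a fixed index $k(i,j)$ maximizes $W_{ik}H_{kj}$. By Lemma 2, $G$ is bounded and every column contains a position of $F$.

*Lemma 3:* Let $(i,j)\in I$, $k=k(i,j)$ and $V=\ln Y_{ij}$. There are $(i_t,j_t)\in F$, $0\le t\le\ell$, with $j_0=j$, such that for $t\ge1$

$$y_{j_{t-1}k}\prec x_{i_tk},\qquad y_{j_tk}\le y_{jk}+t\mu V+O(1). \tag{12}$$

In particular,

$$y_{jk}\prec x_{i_1k}\prec\dots\prec x_{i_\ell k}\prec x_{ik}. \tag{13}$$

*Proof:* We have $x_{ik}-y_{jk}=V+O(1)$. Start with any $(i_0,j)\in F$. Given the pairs up to an index $t<\ell$, put $z=y_{j_tk}$. By (11) and (12), $y_{jk}\le z+O(1)$. Define

$$\mathcal R=\{a:z\prec x_{ak}\},\qquad \mathcal C=\{b:(a,b)\in F\text{ for some }a\in\mathcal R\}.$$

We have $i\in\mathcal R$ because $t\mu<1$, and $j\notin\mathcal C$ by (11).

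Let $J_{ab}=G_{ab}W_{ak}H_{kb}$. By (5), the column sums of $J$ are nonnegative. For $a\in\mathcal R$ we eventually have $W_{ak}>W_{i_tk}\ge\epsilon$, so row $a$ of $J$ has sum zero. Subtracting these row sums from the column sums over $\mathcal C$ gives

$$\sum_{a\notin\mathcal R,\ b\in\mathcal C}J_{ab}\ \ge\sum_{a\in\mathcal R,\ b\notin\mathcal C}J_{ab}.$$

Every position on the right belongs to $I$, so every term there is eventually positive. One of them is $J_{ij}\ge b_{1ij}e^{-\mu V}/(2r)$. Since $G$ is bounded, some $a\notin\mathcal R$ and $b\in\mathcal C$ satisfy

$$y_{bk}\le x_{ak}+\mu V+O(1)\le z+\mu V+O(1).$$

Take $j_{t+1}=b$, and take $i_{t+1}\in\mathcal R$ with $(i_{t+1},b)\in F$. This proves (12). Finally, (13) follows from (11), (12) and $\mu\ell<1$. ∎

For each $l$, group the rows into classes within which the differences of the $x_{al}$ are bounded. Number the classes $0,1,\dots$ in the order $\prec$, and let $\pi_l(a)\le m-1$ be the number of the class of $a$. By (11) and (13),

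$$(i,j)\in I,\ (a,j)\in F\quad\Longrightarrow\quad \pi_l(i)\ge\pi_l(a)+\ell+1\ \text{ for }l=k(i,j). \tag{14}$$

Apply Lemma 3 to a position $(i,j)$ at which $Y_{ij}=e^V$ is smallest over $I$. We may take this position to be fixed. With $k=k(i,j)$, define

$$\xi_t=\left(\left\lfloor\frac{\pi_l(i_t)}{\ell+1}\right\rfloor\right)_{l\ne k},\qquad0\le t\le\ell.$$

These vectors lie in $\{0,\dots,q-1\}^{r-1}$, because $m\le q\ell$.

Let $s<t$. By (11) and (12), $(i_t,j_s)\in I$, so $Y_{i_tj_s}\ge e^V$. The $k$-th term of this entry is at most $e^{\mu\ell V+O(1)}=o(e^V)$. Hence $k(i_t,j_s)\ne k$, and (14) shows that $\xi_t-\xi_s$ has a positive coordinate.

Suppose that all its coordinates are positive. Then $x_{i_sl}\prec x_{i_tl}$ for all $l\ne k$, and also for $l=k$ by (11) and (12). Since $Y_{i_tj_t}$ is bounded, $Y_{i_sj_t}\to0$. This contradicts Lemma 2.

Therefore no two of the $\xi_t$ differ by a multiple of $\mathbf 1$. Subtracting from each vector its least coordinate gives $\ell+1$ distinct vectors in $\{0,\dots,q-1\}^{r-1}$, each with a zero coordinate. There are at most $(r-1)q^{r-2}=\ell$ such vectors. This contradiction proves the bound in Theorem 1.

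Finally, take a minimizing sequence of positive pairs for (1), and run the update from each pair with a sufficiently small $\epsilon$. Choosing a limit point of each run gives a minimizing sequence whose products lie in $[\underline y,C]^{m\times n}$. The set of matrices of nonnegative rank at most $r$ is closed [8, Proposition 6.2], so the infimum is attained. ∎

## V. Proof of Theorem 2

Let $W_p$ and $H_p$ be the $r\times r$ blocks of the factors. Define

$$\delta=\max_{p\le p'}\|W_pH_{p'}-X_{pp'}\|,$$

which does not depend on $K$. For distinct $l,k\in\{1,\dots,r\}$, let $Q_{lk}$ be the set of $p\in P$ at which $p_l$ is maximal over $P$ and $p_k$ is minimal over $P$. By P2, this set is connected.

We first show that a small $\delta$ determines the shape of the factors. Put $\kappa=1/(4r)$.

*Lemma 4:* If $\eta$ is sufficiently small, every sequence of nonnegative pairs with $\delta\to0$ has a subsequence of the following form. After one common permutation of the $r$ components,

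$$W_p=A_pT_p,\qquad H_p=T_p^{-1}B_p,\qquad T_p=\operatorname{diag}(t_{p1},\dots,t_{pr}),$$

where all $t_{pk}>0$, $A_p\to\bar A_p$, $B_p\to\bar B_p$, and the following hold.

1) $\|\bar A_p-I_r\|\le\kappa$ and $\|\bar B_p-I_r\|\le\kappa$.
2) If $p_k=p'_k$, then $t_{pk}/t_{p'k}$ has a limit within $\kappa$ of $1$. If $p_k<p'_k$, then $t_{pk}/t_{p'k}=O(\delta^{2L(p'_k-p_k)})$.
3) For $l\ne k$, both $\bar A_p[l,k]$ and $\bar B_p[l,k]$ are positive unless $p\in Q_{lk}$. Moreover, either $\bar A_p[l,k]>0$ for all $p$, or $\bar B_p[l,k]>0$ for all $p$.

*Proof:* Since $W_pH_p\to U^2$, the block $W_p$ is eventually invertible. Let $t_{pk}$ be its column sums. Then $A_p$ is column stochastic, and $B_p\ge0$ is bounded because $\mathbf 1^TB_p=\mathbf 1^TW_pH_p$. Pass to limits, which satisfy $\bar A_p\bar B_p=U^2$.

In the rest of this proof, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly over all such limits. A column stochastic matrix with a nonnegative inverse is a permutation matrix. By compactness, there are therefore permutation matrices $\Pi_p$ with $\bar A_p=\Pi_p+o(1)$ and $\bar B_p=\Pi_p^T+o(1)$.

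Let $p\le p'$ and $E=E_{pp'}$. The diagonal matrix $T_pT_{p'}^{-1}=A_p^{-1}W_pH_{p'}B_{p'}^{-1}$ converges to

$$\Theta=\bar A_p^{-1}UEU\bar B_{p'}^{-1}=\Pi_p^TE\Pi_{p'}+o(1). \tag{15}$$

So the zero-one matrix $\Pi_p^TE\Pi_{p'}$ is diagonal. This means that row $l$ of $\Pi_p$ equals row $l$ of $\Pi_{p'}$ whenever $p_l=p'_l$. Permutation matrices with $r-1$ common rows are equal, so P3 shows that all $\Pi_p$ coincide. Relabeling the components gives 1).

Now $\Theta=E+o(1)$, and $\Theta$ has the same rank as $E$. Hence $\Theta_{kk}=0$ when $p_k<p'_k$. The matrix $T_pT_{p'}^{-1}$ is within $O(\delta)$ of $A_p^{-1}X_{pp'}B_{p'}^{-1}$, which also has that rank. Its diagonal entries are its singular values, so those tending to zero are $O(\delta)$. Multiplying ratios along the chains given by P1 and P2 proves 2). For $k=r$, use P3.

For 3), nonnegativity and $\bar A_p\bar B_p=U^2$ show that all off-diagonal entries of $\bar A_p$ and $\bar B_p$ are $O(\eta)$. Fix $l\ne k$, and write

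$$\bar A_p[l,k]=\eta(1+a_p),\qquad \bar B_p[l,k]=\eta(1+b_p).$$

The $(l,k)$ entry of $\bar A_p\Theta\bar B_{p'}=UEU$ gives $E_{kk}a_p+E_{ll}b_{p'}=o(1)$. Taking $p'=p$ gives $b_p=-a_p+o(1)$. Consequently,

$$E_{kk}a_p-E_{ll}a_{p'}=o(1)\qquad(p\le p'). \tag{16}$$

If $p_k$ is not minimal, take $p'$ and $p''$ from P5. When $l=r$, any of the points $p''$ will do. Equation (16) for $p''\le p'$ gives $a_{p'}=o(1)$, and for $p\le p'$ it then gives $a_p=o(1)$. If $p_l$ is not maximal, P5 for $-P$ gives the same conclusion.

Thus $a_p$ and $b_p$ are $o(1)$ outside $Q_{lk}$. On the connected set $Q_{lk}$, (16) shows that $a_p$ is constant up to $o(1)$. Hence either all $a_p>-1$ or all $b_p>-1$, which proves 3). ∎

We fix such an $\eta$. Let $F$ now be the set of positions in the blocks with $p\le p'$, and let $I$ be its complement. Let $f_{ij}(Y_{ij})$ be the $(i,j)$ term of (3), and put $D^*=\sum_Ff_{ij}(X_{ij})$.

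*Lemma 5:* If $K$ is sufficiently large, the infimum of (1) is $D^*$, and there are $c_0,\delta_0>0$ such that every nonnegative pair satisfies

$$D-D^*\ge c_0\min(\delta,\delta_0)^2>0. \tag{17}$$

*Proof:* Consider a sequence as in Lemma 4, and let $p\not\le p'$. Take $k$ from P4. Then $p_k$ is not minimal and $p'_k$ is not maximal, so column $k$ of $\bar A_p$ and row $k$ of $\bar B_{p'}$ are positive. Also, $t_{p'k}/t_{pk}=O(\delta^L)$. Hence $\delta^LY_{ij}$ stays away from zero for all $(i,j)\in I$.

Every sequence with $\delta\to0$ has such a subsequence. So there are $c_1>0$ and $\delta_0\in(0,1]$, independent of $K$, such that

$$\delta<\delta_0\quad\Longrightarrow\quad\delta^LY_{ij}\ge c_1\ \text{ for all }(i,j)\in I. \tag{18}$$

In particular, $\delta$ is never zero.

Each $f_{ij}$ decreases up to $X_{ij}$ and then increases, and $f_{ij}''(X_{ij})>0$. Thus, for some $c_0>0$ independent of $K$,

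$$\sum_Ff_{ij}(Y_{ij})-D^*\ge2c_0\min(\delta,1)^2.$$

For $\delta<\delta_0$, (18) gives $\sum_If_{ij}(Y_{ij})\ge-|I|c_1^{-\mu}\delta^{\mu L}/\mu$. Since $\mu L>2$, we can decrease $\delta_0$ so that this is at least $-c_0\delta^2$. For $\delta\ge\delta_0$, we use $\sum_If_{ij}(Y_{ij})\ge-|I|K^{-\mu}/\mu$, which is at least $-c_0\delta_0^2$ for large $K$. This proves (17).

Finally, take $W_p=U\operatorname{diag}(s^{p_k})$ and $H_p=\operatorname{diag}(s^{-p_k})U$, and let $s\to\infty$. Then $Y\to X$ on $F$ and $Y\to\infty$ on $I$, so $D\to D^*$. ∎

We fix such a $K$. Lemma 5 proves the first statement of Theorem 2.

For the second statement, we show that a constraint of (2) can have a nonzero multiplier only when the product is already very large. The argument is related to the infinitesimal rigidity of nonnegative factorizations studied in [11].

*Lemma 6:* There are $c,\delta_1>0$ such that, for all $\epsilon\in(0,1]$, every point of $\mathcal S_\epsilon$ with $\delta<\delta_1$ and $(\Lambda,\Gamma)\ne0$ satisfies $\|Y\|\ge c\epsilon^{-2}$.

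*Proof:* Otherwise there is a sequence of stationary points with nonzero gradients, $\delta\to0$ and $\epsilon^2\|Y\|\to0$. Apply Lemma 4, and let $t_k^-$ and $t_k^+$ be the minimum and maximum of $t_{pk}$ over $p$. By Lemma 4 1), $t_k^+/t_k^-=O(\|Y\|)$.

The definitions of $\Lambda$ and $\Gamma$ give

$$W^T\Lambda=\Gamma H^T. \tag{19}$$

By (5), the diagonal of (19) says that $\sum_i\Lambda_{ik}=\sum_j\Gamma_{kj}$. Denote this number by $\lambda_k$, and put

$$\Omega=\max_k\lambda_k\max(t_k^-,1/t_k^+)>0.$$

Then

$$\epsilon\lambda_k/\Omega\le\epsilon\,(t_k^+/t_k^-)^{1/2}\to0. \tag{20}$$

Along a subsequence, the bounded quantities $t_k^-\Lambda_{ik}/\Omega$ and $\Gamma_{kj}/(t_k^+\Omega)$ converge to nonnegative limits $\bar\Lambda_{ik}$ and $\bar\Gamma_{kj}$. These limits are not all zero, by the choice of $\Omega$. Since $\sum_iW_{ik}\Lambda_{ik}=\sum_jH_{kj}\Gamma_{kj}=\epsilon\lambda_k$, (20) yields

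$$\bar A_p[u,k]\,\bar\Lambda_{(p,u),k}=0,\qquad \bar B_p[k,u]\,\bar\Gamma_{k,(p,u)}=0. \tag{21}$$

Put $\alpha_{uk}=\sum_p\bar\Lambda_{(p,u),k}$ and $\gamma_{ku}=\sum_p\bar\Gamma_{k,(p,u)}$. By (21) and Lemma 4, $\alpha_{kk}=\gamma_{kk}=0$ and $\alpha_{lk}\gamma_{lk}=0$ for all $l,k$.

Multiply the $(l,k)$ entry of (19) by $t_k^-/(t_l^+\Omega)$. In the limit,

$$\sum_{p,u}\bar A_p[u,l]\left(\lim\frac{t_{pl}}{t_l^+}\right)\bar\Lambda_{(p,u),k}=\sum_{p,u}\bar B_p[k,u]\left(\lim\frac{t_k^-}{t_{pk}}\right)\bar\Gamma_{l,(p,u)}. \tag{22}$$

Let $\omega>0$ be the largest of all the $\alpha_{lk}$ and $\gamma_{lk}$. Suppose that $\omega=\alpha_{lk}$. Every $p$ contributing to $\alpha_{lk}$ belongs to $Q_{lk}$, so $\lim t_{pl}/t_l^+\ge1-\kappa$ by Lemma 4 2). The left side of (22) is therefore at least $(1-\kappa)^2\omega$. Since $\gamma_{lk}=0$, the right side is at most $r\kappa\omega=\omega/4$. This is a contradiction. If $\omega=\gamma_{lk}$, the same estimates hold with the two sides exchanged. ∎

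It remains to exclude points with zero gradient. By Wilkie's theorem [12], every subset of $\mathbb R$ definable in the real field with exponentiation is a finite union of points and intervals. The set of critical values of $D$ on positive pairs is definable in this sense, and it has measure zero by Sard's theorem. Hence it is finite.

Choose $\tau>0$ so that $(D^*,D^*+\tau)$ contains no critical value and $\tau\le c_0\min(\delta_0,\delta_1)^2$. If an initial solution in $\mathcal F_\epsilon$ has $D<D^*+\tau$, then every limit point belongs to $\mathcal S_\epsilon$ and satisfies $D^*<D<D^*+\tau$. Its gradient is therefore nonzero, and (17) gives $\delta<\delta_1$. Lemmas 6 and 2 now give

$$c\epsilon^{-2}\le\|WH\|\le r\bar y^2\epsilon^{-2}.$$

This proves Theorem 2. ∎

## VI. Conclusion

For the objective functions (3) with $0<\mu\le1$ and each fixed rank $r\ge4$, the global convergence theorem for the modified update admits an $\epsilon$-free bound on the limit products up to a matrix size of order $\mu^{-(r-1)/(r-2)}$. This order cannot be improved, and at a size of this order the general bound $O(\epsilon^{-2})$ is attained.

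The matrices in Theorem 2 are specially structured, and we make no claim about typical data. We have also not addressed the sharpness of (6) for $r=2,3$. It remains to decide whether the same critical size holds when the blow-up is required on an open set of data matrices.
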